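# Unlimited Inner Iterations and Free Block Orders in Nested Alternating Minimization with a Non-convex Quadratic Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study objective functions that are bounded from below and consist of a possibly indefinite quadratic coupling and block-separable convex piecewise linear-quadratic terms. We prove that nested alternating minimization converges to a critical point, linearly in the number of outer iterations, however long its inner runs are. Each outer iteration must consist of boundedly many inner runs and one closing sweep of proximal gradient steps. An inner run may be FISTA on a convex subproblem, or a sufficient decrease method on a non-convex one. Neither strong convexity nor boundedness of the iterates is assumed. We also treat orders in which each of the $p$ blocks is merely updated infinitely often. These converge if the objective is strongly convex in any $p-2$ blocks jointly. Among Hessians with positive definite diagonal blocks, positive definiteness on every $p-2$ blocks is necessary and sufficient for convergence to hold for all such orders, all separable terms of the above type and all nearby Hessians. Both convergence theorems fail for a cubic coupling.

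**Keywords** Non-convex and non-smooth optimization · Alternating minimization · Nested algorithms · FISTA · Free steering · Piecewise linear-quadratic functions

**Mathematics Subject Classification** 90C20 · 90C26 · 65K05

## 1 Introduction

Block methods for large non-convex and non-smooth problems rarely divide their effort evenly. Nested schemes spend many inner iterations on one subproblem. Active-set implementations of coordinate descent cycle through a few variables until progress stops, and only then inspect the others [9]. In both cases there is no a priori bound on how long a block waits for its next update. This paper asks when such methods are globally convergent, in the sense that the whole sequence tends to one critical point.

The standard theory uses an essentially cyclic rule, under which all blocks are updated within every window of some fixed length. This is the setting of the results based on the Kurdyka–Łojasiewicz (KL) property [5, 6, 24]; see [7] for a recent account. For quadratic couplings, the error bounds of Luo and Tseng [16] give linear convergence without convexity, but again under cyclic-type or greedy rules [23].

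Gur, Sabach and Shtern [11, 12] removed the cap on the inner iterations in their nested alternating minimization (NAM) scheme. With FISTA [3] as the inner method, they prove global convergence for KL functions [12, Theorem 3.1]. They assume strongly convex subproblems, a bounded sequence, and an exponentially growing number of inner iterations. They also remark, without proof, that subproblems may be skipped provided each is updated infinitely often [12, Remark 2.1(ii)]. We call such orders *fair*.

Much less is known without both a cap and strong convexity. The spacer step theorem [25] and the results of Grippo and Sciandrone [10] concern only limit points. Exact block minimization may cycle with three blocks [18], and may fail to converge with two, even for a smooth convex function [4]. Fair orders, also known as free steering, are classical for strictly convex problems [17, 21]. Güntürk and Thao [13] proved finite length for unrestricted products of relaxed projections onto subspaces, under a regularity condition.

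The difficulty is already visible for the function $ay$ with $y\in[0,1]$. If $a$ is frozen at a tiny value, a long inner run crosses the entire interval while the objective barely changes. Hence a single inner run satisfies no sufficient decrease inequality that is uniform in its length.

### 1.1 Our Contribution

We consider a quadratic coupling with convex piecewise linear-quadratic (PLQ) separable terms, and assume that the objective is bounded from below. This class contains indefinite quadratic programs over products of polyhedra, with or without $\ell_1$ and elastic net terms, and least squares with the MCP or SCAD penalty [8, 26].

- **Unlimited inner iterations.** Suppose that every outer iteration consists of boundedly many inner runs and one closing sweep. Then the sequence converges linearly to a critical point, whatever the lengths of the runs and the blocks they involve (Theorem 3.1). For cyclic NAM with FISTA on convex subproblems, the sweep can be omitted if all subproblems except the first two are strongly convex.
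- **Free block orders.** Every fair order converges if the objective is strongly convex in any $p-2$ of its $p$ blocks jointly (Theorem 3.2). The number $p-2$ is exact, in the sense of the matrix characterization in Theorem 4.1.
- **Limits.** Both theorems fail for a cubic coupling. With four strongly convex blocks, a fair order may have no critical limit point even on a quadratic program. In particular, the convergence theorem of [12] does not extend to all fair orders.

The main new tool is Proposition 3.1. Although one inner run can travel far at almost no cost, boundedly many runs that start and end at nearly critical points cannot. This restores a sufficient decrease inequality at the level of outer iterations. Our class of couplings is narrower than that of [12], and does not cont!ain the two quartic applications discussed there.

Section 2 describes the scheme, Sect. 3 proves convergence, and Sect. 4 contains the negative results. We conclude in Sect. 5.

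## 2 The NAM Scheme with Unlimited Inner Iterations

We consider the problem

$$
\min_{z=(z_1,\dots,z_p)}\ F(z)\equiv \tfrac12\langle z,Qz\rangle+\sum_{i=1}^p g_i(z_i),\qquad z_i\in\mathbb R^{d_i},\quad p\ge2. \tag{P}
$$

A function is PLQ if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. The following is assumed throughout.

**Assumption 1** The matrix $Q$ is symmetric, each $g_i$ is proper, convex and PLQ, and $F$ is bounded from below.

Linear terms are absorbed in the $g_i$. The MCP and SCAD penalties become convex after a quadratic is added, and this quadratic is subtracted from the coupling.

For $S\subseteq[p]=\{1,\dots,p\}$, let $z_S$ collect the blocks in $S$, and let $g_S=\sum_{i\in S}g_i$. Vectors indexed by $S$ are extended by zero when needed. Put

$$
\rho_S(z)=\operatorname{dist}\big(0,(Qz)_S+\partial g_S(z_S)\big),\qquad \rho=\rho_{[p]}.
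$$

The point $z$ is critical if $\rho(z)=0$. The subproblem of $S$ at $z$ is the function $\Psi=F(\cdot,z_{S^c})$.

**Definition 2.1** Fix $\kappa\ge1$. Let $z,z^+\in\operatorname{dom}F$ agree outside $S$, suppose that $F(z^+)\le F(z)$, and put $\sigma=\sqrt{F(z)-F(z^+)}$.

(a) The move $z\to z^+$ is a *short $S$-step* if $\|z^+-z\|\le\kappa\sigma$ and $\rho_S(z^+)\le\kappa\sigma$.

(b) An *$S$-loop* is any finite, non-empty sequence of consecutive short $S$-steps. Its *size* is the sum of their values $\sigma$.

(c) The move $z\to z^+$ is a *long $S$-step*, of *size* $\|z^+-z\|$, if $\Psi$ is convex and

- (L1) $\rho_S(z^+)\le\kappa\sigma$;
- (L2) some short $S$-step $z\to\tilde z$ satisfies $F(z)-F(\tilde z)\le\kappa^2\sigma^2$;
- (L3) $\|z^+-z\|\le\kappa\operatorname{dist}\big(z_S,\{x:\Psi(x)\le\Psi(z_S^+)\}\big)$.

An *inner run* is a loop or a long step.

Condition (a) follows from the usual sufficient decrease and relative error conditions [1]. If consecutive short steps with values $\sigma_1,\dots,\sigma_n$ lead from $z$ to $z'$, and $S$ is the union of their sets, then

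$$
\|z'-z\|\le\kappa\sum_t\sigma_t,\qquad \rho_S(z')\le\sqrt p\,\kappa(1+\|Q\|)\sum_t\sigma_t. \tag{1}
$$

The second bound follows by keeping, for each block, the subgradient from its last update. In particular, one cycle of short steps through the blocks of $S$ is a short $S$-step, with a larger constant.

Write $\Psi=\varphi+g_S$, fix $L>0$ with $L\ge\|Q_{SS}\|$, and let $T(y)=\operatorname{prox}_{g_S/L}(y-\nabla\varphi(y)/L)$ be the proximal gradient map. FISTA starts from $x_0=y_0=z_S$ and $t_0=1$, and iterates

$$
x_{j+1}=T(y_j),\qquad t_{j+1}=\frac{1+\sqrt{1+4t_j^2}}2,\qquad y_{j+1}=x_{j+1}+\frac{t_j-1}{t_{j+1}}(x_{j+1}-x_j).
$$

**Lemma 2.1** *The following hold with a constant $\kappa$ that depends only on $F$ and $L$.*

(i) *One proximal gradient step is a short $S$-step.*

(ii) *If $Q_{SS}\succeq0$, then $N$ iterations of FISTA form a long $S$-step for every $N\ge1$, and $\|x_j-x_0\|\le8\|x_N-x_0\|$ for all $j\le N$.*

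(iii) *If $\Psi$ is convex, then moving to its nearest minimizer is a long $S$-step.*

(iv) *If $\Psi$ is strongly convex, then the steps in (ii) and (iii) are also short.*

The proof is in Appendix A. The general scheme is as follows.

---

**Algorithm 1** NAM with a Closing Sweep

1. **Initialization:** $z^0\in\operatorname{dom}F$, a constant $\kappa$ and an integer $M$.
2. **for** $k\ge0$ **do**
3. Starting from $z^k$, perform at most $M$ inner runs, on any sets of blocks and of any lengths.
4. Obtain $z^{k+1}$ by one short $[p]$-step, such as a sweep of block proximal gradient steps.
5. **end for**

---

**Remark 2.1** The active-set strategy of [9] is the case $M=1$. The inner run is a loop of coordinate cycles over the active set, on which $F$ need not be convex. All choices in step 3 may be adaptive.

## 3 Convergence Analysis

We begin with the geometry that both of our theorems use. The graph of $\partial g_i$ is a finite union of polyhedra [20, Proposition 12.30]. We fix such a representation and call its members *pieces*. An *$S$-piece* is a product of pieces, one for each $i\in S$. This use of polyhedrality follows [16, 19].

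Let $\operatorname{lin}P$ be the direction space of an $S$-piece $P$. The *valley* of $P$ is the subspace

$$
\mathcal N_P=\{v:(v,-Q_{SS}v)\in\operatorname{lin}P\}.
$$

For $(z_S,\xi)\in P$, the *residual* is $w=(Qz)_S+\xi$. The *tilt* $\tau_P$ is the orthogonal projection of $w$ onto $\mathcal N_P$.

**Lemma 3.1** *There is $H>0$, depending only on $F$, with the following property. Let $z,z'\in\operatorname{dom}F$, and let $(z_S,\xi)$ and $(z_S',\xi')$ lie in the same $S$-piece $P$, with residuals $w$ and $w'$. Then*

$$
\langle w-w',v\rangle=\langle (z-z')_{S^c},(Qv)_{S^c}\rangle\qquad\text{for all }v\in\mathcal N_P. \tag{2}
$$

*Hence $\tau_P$ depends only on $P$ and $z_{S^c}$. If $z_{S^c}=z'_{S^c}$, then*

$$
\operatorname{dist}(z'-z,\mathcal N_P)\le H\|w'-w\|, \tag{3}
$$

$$
|F(z')-F(z)-\langle\tau_P,z'-z\rangle|\le H\big(\|w\|^2+\|w'\|^2\big). \tag{4}
$$

*Proof* The segment joining the two pairs lies in the graph of $\partial g_S$. Integrating along it gives

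$$
g_S(z_S')-g_S(z_S)=\tfrac12\langle\xi+\xi',z_S'-z_S\rangle. \tag{5}
$$

Summing (5) around a triangle in $P$ and using bilinearity shows that $\langle v,\eta'\rangle=\langle v',\eta\rangle$ for all $(v,\eta),(v',\eta')\in\operatorname{lin}P$. For $v\in\mathcal N_P$ this gives $\langle\xi-\xi',v\rangle=-\langle z_S-z_S',Q_{SS}v\rangle$, and (2) follows.

Now let $z_{S^c}=z'_{S^c}$. The linear map $(v,\eta)\mapsto Q_{SS}v+\eta$ on $\operatorname{lin}P$ sends the difference of the two pairs to $w'-w$, and its kernel projects onto $\mathcal N_P$. As there are finitely many pieces, (3) follows. By (5), $F(z')-F(z)=\frac12\langle w+w',z'-z\rangle$. Splitting $z'-z$ along $\mathcal N_P$ and its orthogonal complement yields (4). □

Consider an $S$-loop $y_0\to\dots\to y_n$ with values $\sigma_1,\dots,\sigma_n$. For each $m\ge1$, choose a residual at $y_m$ of norm at most $\kappa\sigma_m$, and a piece containing the corresponding pair. We say that $y_m$ *visits* this piece. Each visited piece has a single tilt throughout the loop. Write $\ell(I)=\sum_{m\in I}\sigma_m$.

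The next lemma says that a loop can be large only by descending a tilted valley.

**Lemma 3.2** *There are $K,c>0$, depending only on $F$ and $\kappa$, such that the following holds. If $\sum_m\sigma_m^2\le\delta^2$ and $I\subseteq\{1,\dots,n\}$ is an interval with $\ell(I)>K\delta$, then there are $a<b$ in $I$ such that $y_a$ and $y_b$ visit the same piece $P$, and*

$$
\tau_P\ne0,\qquad \langle\tau_P,y_b-y_a\rangle\le-c\,\|\tau_P\|\,\ell(I).
$$

*Proof* Let $n_0$ bound the number of $S$-pieces. Put $\eta=1/(2+4H\kappa^2)$ and $K=4n_0/\eta$. For some piece $P$, the set $J\subseteq I$ of its visits satisfies $\ell(J)\ge\ell(I)/n_0$. Write $E(J)=\sum_{m\in J}\sigma_m^2$.

As long as the first or last element $m$ of $J$ satisfies $\sigma_m^2>\eta E(J)$, delete it. Each deletion multiplies $E(J)$ by at most $1-\eta$. The deleted values therefore sum to at most $\delta\sum_{j\ge0}(1-\eta)^{j/2}\le2\delta/\eta$, and the final set has $\ell(J)>\ell(I)/(2n_0)$.

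Let $a$ and $b$ be its first and last elements. They are distinct because $\eta<1$. By (4),

$$
E(J)\le\sigma_a^2+F(y_a)-F(y_b)\le-\langle\tau_P,y_b-y_a\rangle+(1+2H\kappa^2)\eta E(J).
$$

Thus $-\langle\tau_P,y_b-y_a\rangle\ge E(J)/2>0$. Finally, $\|\tau_P\|\le\kappa\sigma_m$ for all $m\in J$, so $E(J)\ge\|\tau_P\|\ell(J)/\kappa$. We may take $c=1/(4n_0\kappa)$. □

We also need a version of the classical error bound argument of [16].

**Lemma 3.3** *Let $F_k=F(z^k)$ be non-increasing, and put $\varepsilon_k=\sqrt{F_{k-2}-F_{k+2}}$. Suppose that for all large $k$ there are points $\tilde z^k$ with*

$$
\|\tilde z^k-z^k\|+\rho(\tilde z^k)\le C\varepsilon_k,\qquad |F(\tilde z^k)-F_k|\le C\varepsilon_k^2 .
$$

*Then $\varepsilon_k=O(\vartheta^k)$, where $\vartheta\in(0,1)$ depends only on $F$ and $C$. If $z^k$ converges, its limit is critical.*

*Proof* Let $F^*=\lim F_k$, which is finite, so that $\varepsilon_k\to0$. Assign to $\tilde z^k$ a $[p]$-piece corresponding to its least-norm residual. For large $k$, only pieces that occur infinitely often appear. The tilt of such a piece is a fixed vector of arbitrarily small norm, so it vanishes.

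Apply (4) to $\tilde z^k$ and $\tilde z^l$ in the same piece, and let $l\to\infty$. This gives $|F(\tilde z^k)-F^*|\le HC^2\varepsilon_k^2$. With $C'=C+HC^2$ we obtain $F_{k+2}-F^*\le C'(F_{k-2}-F_{k+2})$, which implies geometric decay. The last assertion holds because the graphs of the $\partial g_i$ are closed. □

### 3.1 Unlimited Inner Iterations

We can now state the first main result.

**Theorem 3.1** *Suppose that Assumption 1 holds. Let $\{z^k\}_{k\ge0}$ be generated, with a fixed $\kappa$, either*

(i) *by Algorithm 1, or*

(ii) *by updating the blocks $1,\dots,p$ cyclically, the first two by long steps and the others by short steps.*

*Then $z^k$ converges to a critical point $z^*$ of $F$. Both $\|z^k-z^*\|$ and the total size of the inner runs in iteration $k$ are $O(\vartheta^k)$, where $\vartheta\in(0,1)$ depends only on $F$ and $\kappa$.*

The proof rests on the following estimate, which is proved in Appendix B.

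**Proposition 3.1** *For every $\kappa$ and $M$ there are $\delta_0,C>0$ with the following property. Let $z^0\to z^1\to\dots\to z^m$ be a chain of $m\le M$ inner runs on sets $S_1,\dots,S_m$, and put*

$$
\delta=\sqrt{F(z^0)-F(z^m)}+\rho_{S_1^c}(z^0)+\rho(z^m).
$$

*If $\delta\le\delta_0$, then the sizes of the runs sum to at most $C\delta$.*

The idea is that a long movement must be driven by the tilts that the frozen blocks create. A frozen block is nearly stationary just after its last update and again at its next one. Monotonicity of $\partial g_i$ then shows that, in the limit, it supplies no net driving force in between.

*Proof of Theorem 3.1* We use the notation of Lemma 3.3, and note that $\varepsilon_k\to0$.

In case (i), the closing steps give $\rho(z^k)\le\kappa\varepsilon_k$ and $\rho(z^{k+1})\le\kappa\varepsilon_k$. A short step is a loop, so iteration $k$ is a chain of at most $M+1$ inner runs with $\delta=O(\varepsilon_k)$. Put $\tilde z^k=z^k$.

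In case (ii), only short steps follow the update of block 2. By (L1) and the argument for (1), $\rho_{\{2,\dots,p\}}(z^k)=O(\sqrt{F_{k-1}-F_k})$. Let $z^k\to\tilde z^k$ be the short step on block 1 given by (L2). It decreases $F$ by at most $\kappa^2(F_k-F_{k+1})$. Hence

$$
\|\tilde z^k-z^k\|+\rho(\tilde z^k)=O\big(\sqrt{F_{k-1}-F_{k+1}}\big).
$$

Iteration $k$, followed by the step $z^{k+1}\to\tilde z^{k+1}$, is therefore a chain of $p+1$ inner runs with $S_1=\{1\}$ and $\delta=O(\varepsilon_k)$.

In both cases, Proposition 3.1 shows that for large $k$ the total size of iteration $k$ is $O(\varepsilon_k)$. So is $\|z^{k+1}-z^k\|$. Lemma 3.3 completes the proof. □

Combining the theorem with Lemma 2.1 gives the following result for the scheme of [12].

**Corollary 3.1** *Suppose that Assumption 1 holds and $Q_{ii}\succeq0$ for all $i$. Update the blocks cyclically, by arbitrary numbers $j_i^k\ge1$ of FISTA iterations with fixed constants $L$. Assume either that the subproblems of blocks $3,\dots,p$ are strongly convex, or that a proximal gradient sweep closes each outer iteration. Then the outer iterates and the inner iterates $x_j$ converge to one critical point, linearly in $k$.*

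For two blocks, the first alternative holds vacuously. When all inner runs are loops, the coupling may also be piecewise quadratic.

**Corollary 3.2** *If all inner runs are loops, then Theorem 3.1(i) remains true when $\frac12\langle z,Qz\rangle$ is replaced by a continuously differentiable PLQ function $G$ on the whole space, and $Qz$ by $\nabla G(z)$.*

*Proof* We use the standard difference-of-convex lifting. The map $\nabla G$ is continuous and piecewise affine, and hence Lipschitz. So $h=\frac\Lambda2\|\cdot\|^2-G$ is convex for large $\Lambda$, and its conjugate $h^*$ is convex PLQ [20, Theorem 11.14]. The function

$$
\hat F(z,u)=\tfrac\Lambda2\|z\|^2-\langle u,z\rangle+h^*(u)+\sum_ig_i(z_i)
$$

satisfies $\hat F(z,u)\ge F(z)$, and so it satisfies Assumption 1. At $u=\nabla h(z)$ equality holds, the block $u$ is stationary, and the other residuals are those of $F$. Thus $z\mapsto(z,\nabla h(z))$ turns short $S$-steps into short steps on $S$ together with $u$. Apply Theorem 3.1(i) to $\hat F$. □

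### 3.2 Free Block Orders

We now drop the closing sweep and allow any fair order of single-block steps. Call a set $S$ *rigid* if $(Qv)_{S^c}=0$ for every $S$-piece $P$ and every $v\in\mathcal N_P$. By (2), its tilts then do not depend on the frozen blocks.

A sequence of steps in the blocks of $S$ splits into successive *$S$-rounds*. Each of them ends as soon as all blocks of $S$ have been updated in it. A finite sequence may leave a remainder, which misses some block of $S$. A *round* is a $[p]$-round.

**Theorem 3.2** *Suppose that Assumption 1 holds and that every set of at most $p-2$ blocks is rigid. Then every fair sequence of short single-block steps, with a fixed $\kappa$, has finite length and converges to a critical point, linearly in the number of rounds. The rigidity hypothesis holds in each of the following cases:*

(a) *$F$ is strongly convex in any $p-2$ blocks jointly;*

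(b) *$Q\succeq0$;*

(c) *$F$ is a least squares loss $\frac12\|Az-b\|^2$ plus the MCP penalty, and the concavity parameter $\gamma$ avoids a finite set that depends only on $A$.*

Case (a) includes every instance of Problem (P) with three strongly convex subproblems.

*Proof* Call the sum of the values $\sigma$ of a finite sequence of steps its *weight*.

We first claim that a sequence that uses at most $p-2$ blocks and decreases $F$ by $\delta^2$ has weight $O(\delta)$, uniformly for small $\delta$. As is usual for unrestricted products, we argue by induction on the set $S$ of blocks used. The empty set is trivial.

The induction hypothesis applies to the remainder, and to each $S$-round without its last step. Hence the weight of each $S$-round is at most a constant times the square root of its decrease. By (1), the $S$-rounds form an $S$-loop, with a larger constant $\kappa$. Since $S$ is rigid, its tilts belong to a fixed finite set. The visited tilts have norm $O(\delta)$, so they vanish when $\delta$ is small. By Lemma 3.2 the loop has size $O(\delta)$, and the claim follows.

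Now let $z^k$ be the point at which round $k$ begins, with $k$ large. The last step of this round updates a block $j$ that was not updated earlier in the round. Consider all steps after the previous update of $j$, which belongs to round $k-1$, up to the end of round $k$. Put $S=[p]\setminus\{j\}$ and $\delta_k=\sqrt{F_{k-1}-F_{k+1}}$.

These steps consist of $S$-rounds, a remainder and the final update of $j$. By the claim and (1), the $S$-rounds form an $S$-loop whose size bounds their weight up to a constant. Likewise, the remainder and the final update have weight $O(\delta_k)$, and together they form one short step on the blocks that they use.

If there is no $S$-round, the total weight is $O(\delta_k)$. Otherwise we have a chain of two inner runs. At its start $\rho_{\{j\}}=O(\delta_k)$, and at its end $\rho=O(\delta_k)$ by (1). Proposition 3.1 again gives total weight $O(\delta_k)$.

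Thus round $k$ has weight $O(\delta_k)$, and $\rho(z^{k+1})=O(\delta_k)$ by (1). Lemma 3.3, with $\tilde z^k=z^k$, proves the convergence assertions.

It remains to check the three cases. For $v\in\mathcal N_P$, a positive multiple of $(v,-Q_{SS}v)$ is a difference of two points of $P$. In case (a), these points give the same subgradient of a strongly convex subproblem, so $v=0$. In case (b), monotonicity of $\partial g_S$ gives $\langle v,Qv\rangle\le0$, so $Qv=0$.

In case (c), take $Q=A^TA-I/\gamma$. In each coordinate, the pieces are vertical or have slope $0$ or $1/\gamma$. Thus $v$ is supported on the set $R$ of non-vertical coordinates, and $A_R^TA_Rv=Dv/\gamma$ for a diagonal matrix $D$ of zeros and ones. For fixed $R$ and $D$, solutions $v,v'$ for distinct values of $\gamma$ satisfy $\langle Dv,Dv'\rangle=0$. So $Dv=0$ except for finitely many $\gamma$. Then $Av=0$, and hence $(Qv)_{S^c}=0$. □

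## 4 Sharpness of the Results

In the two examples below, $F$ is coercive and semi-algebraic, and all single-block subproblems are uniformly strongly convex. If the Hessian of a block is the identity, then FISTA with $L=1$ minimizes that block exactly, for any number of iterations.

### 4.1 A Cubic Coupling

Take the blocks $z_1=(y,a')$, $z_2=(y',c')$ and $z_3=(a,c)$, with the constraint $y\in[0,1]$, and let

$$
F=\tfrac12(y-y')^2+\tfrac12\big(ya^2+(1-y)c^2\big)+\tfrac12(a^2-aa'+a'^2)+\tfrac12(c^2-cc'+c'^2).
$$

The first two blocks have identity Hessians. The third plays the role of the exactly minimized block of [12]. With $\Pi$ denoting projection, the exact updates are

$$
z_1\leftarrow\Big(\Pi_{[0,1]}\big(y'+\tfrac{c^2-a^2}2\big),\tfrac a2\Big),\qquad z_2\leftarrow\big(y,\tfrac c2\big),\qquad z_3\leftarrow\Big(\tfrac{a'}{2(1+y)},\tfrac{c'}{2(2-y)}\Big).
$$

Start with $a,a',c,c'>0$. All updates preserve this.

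Alternating blocks 1 and 3 drives $a$ to zero while $c\ge c'/4$ with $c'$ fixed, so eventually $a<c$. Alternating blocks 1 and 2 then reaches $y=1$ in finitely many steps. Next, alternating blocks 2 and 3 gives $c<a$, after which blocks 1 and 2 return to $y=0$. Repeating these four loops produces a bounded sequence that does not converge, even if a full sweep follows each repetition.

Hence Theorems 3.1(i) and 3.2(a) fail for cubic couplings. Only one subproblem is skipped at a time, so the example also applies to [12, Remark 2.1(ii)].

### 4.2 A Quadratic Coupling Without the Closing Sweep

Take the four blocks $z_1=y\in[0,1]$, $z_2=(y',a',c')$, $z_3=a$ and $z_4=c$, and let

$$
F=\tfrac12(y-y')^2+ya+(1-y)c+\tfrac12(a^2-aa'+a'^2)+\tfrac12(c^2-cc'+c'^2).
$$

All block Hessians are the identity, and the updates are

$$
y\leftarrow\Pi_{[0,1]}(y'+c-a),\qquad z_2\leftarrow\big(y,\tfrac a2,\tfrac c2\big),\qquad a\leftarrow\tfrac{a'}2-y,\qquad c\leftarrow\tfrac{c'}2+y-1 .
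$$

Start at $y=y'=0$ and $(a,a',c,c')=(1,\frac12,\frac12,\frac14)$, and use the order

$$
3,\ (1,2)^4,\ 4,\ (1,2)^8,\ 3,\ (1,2)^{16},\ 4,\ (1,2)^{32},\ \dots
$$

Block 3 is updated only at $y=0$, and block 4 only at $y=1$. Each such update divides its variable by four. The difference $c-a$ takes the values $\frac14,-\frac18,\frac1{16},\dots$, so every loop carries $y$ across $[0,1]$. At each limit point $a=a'=c=c'=0$, and so $\partial_aF+\partial_cF=1$. No limit point is critical.

Thus the closing sweep cannot be dropped from Algorithm 1. Moreover, three long steps cannot be allowed in Theorem 3.1(ii). Indeed, Powell's cycling example [18], restricted to a box containing its iterates, is an instance of Problem (P) whose steps are covered by Lemma 2.1(iii).

### 4.3 The Number $p-2$ Is Exact

Consider symmetric matrices $Q$ with positive definite diagonal blocks. Call $Q$ *order-free* if exact block minimization converges for all $g_1,\dots,g_p$ satisfying Assumption 1, all starting points in $\operatorname{dom}F$ and all fair orders.

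**Theorem 4.1** *Let $p\ge3$. A symmetric matrix $Q$ with positive definite diagonal blocks is an interior point of the set of order-free matrices if and only if $Q_{SS}\succ0$ for every set $S$ of $p-2$ blocks. If this condition fails, then arbitrarily close matrices admit a bounded fair sequence with no critical limit point.*

*Proof* The condition is open. It is sufficient by Lemma 2.1(iv) and Theorem 3.2(a).

*Reduction to scalar blocks.* Suppose that $Q_{SS}$ has least eigenvalue $-\mu\le0$ for $S=[p-2]$. Choose $v\ne0$ in the kernel of $Q_{SS}+\mu I$ with minimal block support $R$. After an arbitrarily small change of the blocks that couple $S$ to $S^c$, we have $(Qv)_j\ne0$ for $j=p-1,p$. Choose $e_j$ with $\langle e_j,(Qv)_j\rangle=1$.

Use the functions $g_i$ to impose

$$
z_i=y_iv_i\ \ (i\in R),\qquad z_i=0\ \ (i\in S\setminus R),\qquad z_{p-1}=ae_{p-1},\qquad z_p=ce_p,
$$

with all scalars in $[-2,2]$. Add $\frac\mu2\|z_i\|^2$ for $i\in S$, and suitable convex quadratics in the last two blocks. For any large $K$, this gives

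$$
F=\tfrac12\langle y,Ay\rangle+a\langle\alpha,y\rangle+c\big(\langle\beta,y\rangle-1\big)+\theta ac+\tfrac K2(a^2+c^2).
$$

Here $\langle\alpha,\mathbf 1\rangle=\langle\beta,\mathbf 1\rangle=1$, the matrix $A\succeq0$ has positive diagonal, and $\ker A=\mathbb R\mathbf 1$ by the minimality of $R$. We ignore the bounds for now, and check below that they are never active.

*Sweeps over $y$.* Let $B$ be the lower triangular part of $A$, including the diagonal. A sweep over $y$ has increment $h=-B^{-1}(Ay+a\alpha+c\beta)$. While $a$ and $c$ are frozen, successive increments are multiplied by $U=I-B^{-1}A$. The powers of $U$ converge to a projector $U^\infty$ onto $\ker A$ [15].

Put $\tau=a+c$ and $\omega=\langle\mathbf 1,B\mathbf 1\rangle=\frac12\operatorname{tr}A$. Since $\langle\mathbf 1,Bh\rangle=-\tau$, the increments tend to $-\tau\mathbf 1/\omega$. Let

$$
s=\|\alpha\|+\|\beta\|,\qquad C_1=4\big(\|\mathbf 1\|/\omega+1+\tfrac32s\|B^{-1}\|\big),\qquad C_2=C_1\sup_{n\ge0}\|U^n\|.
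$$

Take $K\ge\max\{1,4sC_2\}$. Choose $n_1$ such that $C_1\|U^n-U^\infty\|\le\min\{1,1/(2\omega s)\}$ for all $n\ge n_1$.

*Construction of the order.* Start at $y=\mathbf 1$, $a=\tau_0$ and $c=0$, where $\tau_0>0$ and $K\tau_0$ is small. Stage $n$ consists of sweeps over $y$ with $\tau=\tau_n$, followed by one update of $a$ if $n$ is even, or of $c$ if $n$ is odd. We maintain three properties:

- $\|h\|\le C_1|\tau_n|$ at the start of the stage;
- the stage starts within $O(K\tau_0)$ of $\mathbf 1$ if $n$ is even, and of $0$ if $n$ is odd;
- $\tau_{n+1}/\tau_n\in[-\frac12,-\frac14]$.

These imply that $|a|,|c|\le4\tau_0$ and that $\|h\|\le C_2|\tau_n|$ throughout stage $n$. Hence $Ay=O(\tau_0)$, and $y$ stays within $O(\tau_0)$ of the line $\mathbb R\mathbf 1$.

In an even stage, an update of $a$ would change $\tau$ to

$$
\tau'=c-(\langle\alpha,y\rangle+\theta c)/K .
$$

Initially $\tau'<-1/(2K)<-\tau_n/2$. Under repeated sweeps it tends to $+\infty$, changing by at most $\tau_n/4$ per sweep. Stop when $\tau'\ge-\tau_n/2$ for the first time, and update $a$. Then $\tau_{n+1}\in[-\tau_n/2,-\tau_n/4]$ and $y=O(K\tau_0)$.

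For small $\tau_0$, this takes more than $n_1$ sweeps. Hence $\|h\|\le(\|\mathbf 1\|/\omega+1)\tau_n$ before the update, and $\|h\|\le C_1|\tau_{n+1}|$ after it. Odd stages are symmetric, with $\tau'=a-(\langle\beta,y\rangle-1+\theta a)/K$.

After the first $n_1$ sweeps of a stage, $\langle\alpha,y\rangle$ and $\langle\beta,y\rangle$ are monotone. So $y$ stays within $O(K\tau_0)$ of the segment $[0,\mathbf 1]$, and no bound is active. The blocks in $S\setminus R$ can be updated in every stage without effect, so the order is fair.

The sequence oscillates, and throughout

$$
\partial_aF-\partial_cF=1+\langle\alpha-\beta,y\rangle+O(K\tau_0)\ge\tfrac12 .
$$

Hence no limit point is critical. □

## 5 Conclusion

For a quadratic coupling with convex PLQ separable terms and an objective bounded from below, one closing sweep makes the lengths of the inner runs irrelevant to global convergence, provided their number per outer iteration is bounded. Without the sweep, all fair orders converge under joint strong convexity in $p-2$ blocks, and this number cannot be lowered.

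The constant in Proposition 3.1 comes from a compactness argument, so our results are asymptotic and give no explicit complexity bound. Obtaining one, and identifying special non-quadratic couplings for which the proposition survives, remain open.

## Appendix

### A FISTA Estimates

*Proof of Lemma 2.1* The proximal gradient map satisfies [2, Chapter 10]

$$
\operatorname{dist}(0,\partial\Psi(Ty))\le2L\|Ty-y\|,\qquad \Psi(y)-\Psi(Ty)\ge\tfrac L2\|Ty-y\|^2. \tag{6}
$$

This proves (i). In (iii), conditions (L1) and (L3) are immediate, and (L2) follows from (i). Under strong convexity with modulus $\mu$, exact minimization also gives $\sigma^2\ge\frac\mu2\|z^+-z\|^2$, so it is a short step.

It remains to treat FISTA. When $\varphi$ is convex,

$$
\Psi(Ty)\le\Psi(x')+\tfrac L2\big(\|x'-y\|^2-\|x'-Ty\|^2\big)\qquad\text{for all }x',y.
$$

Put $u_0=x_0$ and $u_{j+1}=x_j+t_j(x_{j+1}-x_j)$. Then

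$$
y_j=(1-t_j^{-1})x_j+t_j^{-1}u_j,\qquad x_{j+1}=(1-t_j^{-1})x_j+t_j^{-1}u_{j+1}.
$$

Take $y=y_j$ and $x'=(1-t_j^{-1})x_j+t_j^{-1}x$. Using convexity and $t_j^2-t_j=t_{j-1}^2$ (with $t_{-1}=0$), and summing, we obtain the known estimate [3, 22]

$$
\frac{2t_{j-1}^2}L\big(\Psi(x_j)-\Psi(x)\big)+\|u_j-x\|^2\le\|x_0-x\|^2\qquad(j\ge1,\ x\in\operatorname{dom}\Psi). \tag{7}
$$

Let $\lambda=t_{N-1}^2/L$, $q=\operatorname{prox}_{\lambda\Psi}(x_0)$ and $r=\|q-x_0\|$. By (7), $\Psi(x_N)\le\Psi(q)+r^2/(2\lambda)$. Since $(x_0-q)/\lambda\in\partial\Psi(q)$, we also have

$$
\Psi(x)\ge\Psi(q)+\frac r\lambda\big(r-\|x-x_0\|\big)\qquad\text{for all }x.
$$

Consequently,

$$
\sigma^2=\Psi(x_0)-\Psi(x_N)\ge\frac{r^2}{2\lambda},\qquad \operatorname{dist}\big(x_0,\{\Psi\le\Psi(x_N)\}\big)\ge\frac r2. \tag{8}
$$

Let $R=\max_{j\le N}\|u_j-q\|$. Each $x_j$ is a convex combination of $u_0,\dots,u_j$, so $\Psi(q)-\Psi(x_j)\le rR/\lambda$. Now (7) gives $R^2\le r^2+2rR$, and so $R\le3r$. Thus $\|x_j-x_0\|\le4r$ for all $j\le N$. With (8), this proves (L3) and the last assertion of (ii).

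Next, $x_N-y_{N-1}=(u_N-u_{N-1})/t_{N-1}$. By (6) and (8), the residual at $x_N$ is at most $12Lr/t_{N-1}\le12\sqrt{2L}\,\sigma$. This is (L1).

For $N\ge2$ we have $t_{N-1}^2>2$. Then (7) with $x=x_1$, together with (6), gives $\Psi(x_0)-\Psi(x_1)\le2\sigma^2$. This is trivial for $N=1$, and it proves (L2).

Finally, if $\Psi$ is $\mu$-strongly convex, then $\Psi(x_0)\ge\Psi(q)+r^2/\lambda+\mu r^2/2$. Hence $\|x_N-x_0\|^2\le16r^2\le32\sigma^2/\mu$, which completes the proof of (iv). □

### B Proof of Proposition 3.1

We first describe the limiting direction of a large inner run. Loops and long steps need separate arguments.

**Lemma B.1** *Consider $S$-loops indexed by $\nu\to\infty$, with sizes $\ell^\nu>0$ and decreases at most $(\delta^\nu)^2$, where $\delta^\nu=o(\ell^\nu)$. Along a subsequence, their displacements divided by $\ell^\nu$ converge to $\sum_{P\in\mathcal P}v_P$. Here $\mathcal P$ is a non-empty family of pieces visited by every loop of the subsequence, and*

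$$
v_P\in\mathcal N_P,\qquad \langle\tau_P^\nu,v_P\rangle<0\qquad\text{for all }P\in\mathcal P\text{ and all }\nu\text{ in the subsequence}.
$$

*Proof* Fix one loop and omit $\nu$. In an interval $I$ with $\ell(I)>K\delta$, Lemma 3.2 gives an interval $(a,b]$, which we call a *leg*. Since $\|y_b-y_a\|\le\kappa\,\ell((a,b])$, its size is at least $(c/\kappa)\ell(I)$.

Start from the whole loop, remove a leg, and repeat in each remaining interval of size above $K\delta$. After $j$ generations there are at most $2^j$ legs. The indices outside them have total size at most

$$
(1-c/\kappa)^j\ell+2^jK\delta .
$$

Let $j\to\infty$ so slowly that $2^j\delta=o(\ell)$.

For each piece $P$, let $\lambda_P^\nu$ be the total size of its legs. Let $v_P^\nu$ be the sum of the projections of their displacements onto $\mathcal N_P$. By (3), each projection changes a displacement by $O(\delta)$. Hence the displacement of the loop is $\sum_Pv_P^\nu+o(\ell^\nu)$, and

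$$
\sum_P\lambda_P^\nu=\ell^\nu-o(\ell^\nu),\qquad \|v_P^\nu\|\le\kappa\lambda_P^\nu,\qquad \langle\tau_P^\nu,v_P^\nu\rangle\le-c\|\tau_P^\nu\|\lambda_P^\nu .
$$

Also, $\tau_P^\nu\ne0$ whenever $\lambda_P^\nu>0$.

Pass to a subsequence on which $v_P^\nu/\ell^\nu\to v_P$ and $\lambda_P^\nu/\ell^\nu\to\lambda_P$. Put $\mathcal P=\{P:\lambda_P>0\}$. This family is non-empty, and $v_P=0$ outside it. For $P\in\mathcal P$,

$$
\limsup_{\nu}\ \langle\tau_P^\nu,v_P\rangle/\|\tau_P^\nu\|\le-c\lambda_P<0 .
$$

Discarding finitely many terms completes the proof. □

**Lemma B.2** *Let $f$ be convex PLQ, and let $\bar x^\nu$ and $\bar y^\nu$ both minimize $f^\nu=f+\langle\bar b^\nu,\cdot\rangle$. Suppose that $\ell^\nu>0$, $y^\nu\in\operatorname{dom}f$, and*

$$
\|y^\nu-\bar y^\nu\|=o(\ell^\nu),\qquad (\bar y^\nu-\bar x^\nu)/\ell^\nu\to d\ne0 .
$$

*Then, for each $t\in(0,1)$, we have $f^\nu(y^\nu-t\ell^\nu d)\le f^\nu(y^\nu)$ along a subsequence.*

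*Proof* Put $y^\nu(s)=y^\nu-s\ell^\nu d$. The domain of $f$ is a polyhedron, since it is a convex finite union of polyhedra. Let $h\le0$ be one of its defining affine inequalities, and fix $s\in(0,1)$. If $\langle\nabla h,d\rangle\ge0$, then $h(y^\nu(s))\le h(y^\nu)\le0$. Otherwise, for large $\nu$,

$$
h(y^\nu(s))=h(\bar x^\nu)+(1-s)\ell^\nu\langle\nabla h,d\rangle+o(\ell^\nu)\le0 .
$$

So $y^\nu(s)\in\operatorname{dom}f$ for large $\nu$.

Write $\operatorname{dom}f=\bigcup_kD_k$, where $f$ agrees on the polyhedron $D_k$ with a quadratic of Hessian $H_k$. Consider those hyperplanes in the descriptions of the $D_k$ that are not parallel to $d$. Each meets the line $y^\nu(\cdot)$ at one parameter value. Along a subsequence, these values converge in $[-\infty,\infty]$. Choose $s\in(t,1)$ different from all the limits.

For some $\epsilon>0$ and all large $\nu$, the open ball $B^\nu$ with center $y^\nu(s)$ and radius $\epsilon\ell^\nu$ meets none of these hyperplanes. So if $D_k$ contains a point of $B^\nu$, it contains the whole chord of $B^\nu$ through that point in direction $d$. The first and second derivatives of $f$ in direction $d$ therefore exist on the connected set $\Omega^\nu=B^\nu\cap\operatorname{dom}f$.

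The second derivative equals $\langle d,H_kd\rangle$ on $D_k\cap B^\nu$. These finitely many sets are relatively closed and cover $\Omega^\nu$, so it is constant on $\Omega^\nu$.

The segment $[\bar x^\nu,\bar y^\nu]$ passes through $B^\nu$, and $f$ is affine on it. Some $D_k$ contains a non-trivial part of it inside $B^\nu$, and along a subsequence $k$ is fixed. Passing to the limit gives $\langle d,H_kd\rangle=0$. Thus the second derivative vanishes on $\Omega^\nu$.

For every $D_k$ that meets $B^\nu$, the form $H_k$ is positive semidefinite on $\operatorname{lin}D_k$, which contains $d$. Hence $H_kd\perp\operatorname{lin}D_k$. The first derivative in direction $d$ is therefore constant on each $D_k\cap B^\nu$, and so on $\Omega^\nu$.

For $f^\nu$ this constant is zero, because $\Omega^\nu$ contains a minimizer. The convex function $f^\nu(y^\nu(\cdot))$ thus has derivative zero at $s$, and it is non-increasing on $[0,s]$. □

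*Proof of Proposition 3.1* Suppose that the assertion fails. Then there are chains, indexed by $\nu$, with total sizes $\ell^\nu>0$ such that $\delta^\nu\to0$ and $\delta^\nu=o(\ell^\nu)$. We pass to subsequences without relabeling.

We may assume that $m$, the sets $S_r$ and the types of the runs do not depend on $\nu$. Writing $\ell_r^\nu$ for the size of run $r$, we may also assume that

$$
\ell_r^\nu/\ell^\nu\to\theta_r,\qquad (z^{r,\nu}-z^{r-1,\nu})/\ell^\nu\to d_r .
$$

Then $\sum_r\theta_r=1$, and $d_r=0$ whenever $\theta_r=0$.

*Step 1: an exactly stationary comparison chain.* The *checkpoints* of a loop are the endpoints of its steps. Those of a long step are the points $\tilde z$ and $z^+$ of Definition 2.1, in this order. Every checkpoint of run $r$ agrees with $z^{r-1}$ outside $S_r$, and has a subgradient of $g_{S_r}$ with residual $O(\delta^\nu)$. The first checkpoint is within $O(\delta^\nu)$ of $z^{r-1}$, and the last one is $z^r$.

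For each chain, form a record consisting of:

- the points $z^0,\dots,z^m$;
- for each run, its first checkpoint, its last checkpoint and one checkpoint from each visited piece, together with their subgradients;
- subgradients that attain $\rho_{S_1^c}(z^0)$ and $\rho(z^m)$.

We may assume that the format of the record and all pieces involved do not depend on $\nu$. Consider the following fixed linear system for a record:

1. every pair of a block and its subgradient lies in the assigned piece;
2. the checkpoints of run $r$ agree with $z^{r-1}$ outside $S_r$;
3. the first and last checkpoints of run $r$ equal $z^{r-1}$ and $z^r$, respectively;
4. all recorded residuals vanish.

Record $\nu$ violates this system by $O(\delta^\nu)$, which tends to zero. Since linear images of polyhedra are closed, the system is solvable. Hoffman's bound [14] states that the distance to the solution set of a solvable linear system is at most a constant times the violation. Hence there is an exact solution within $O(\delta^\nu)$ of record $\nu$. We mark its entries by bars, and define

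$$
W_r^\nu=\sum_{i\notin S_r}\big\langle z_i^{r,\nu}-\bar z_i^{r,\nu},\,(Qd_r)_i\big\rangle .
$$

*Step 2: $\sum_rW_r^\nu\ge0$ for every $\nu$.* If $(x_0,\xi_0)$ and $(x_1,\xi_1)$ lie in one piece of $\partial g_i$, and $\zeta\in\partial g_i(x_0)$, then

$$
\langle x_1-x_0,\xi_0-\zeta\rangle\ge0 . \tag{9}
$$

Indeed, apply monotonicity to $(x_0,\zeta)$ and $(1-s)(x_0,\xi_0)+s(x_1,\xi_1)$, divide by $s$, and let $s\downarrow0$.

Fix a block $i$ and a maximal interval of runs $a+1,\dots,b$ whose sets do not contain $i$. Let $x^\nu$ be the common value of $z_i^{a,\nu},\dots,z_i^{b,\nu}$, and define $\bar x^\nu$ in the same way.

The record contains a subgradient $\xi$ of $g_i$ at $z^a$, in a fixed piece $P$. It comes from the end of run $a$, or from the initial data if $a=0$. The record also contains a subgradient $\zeta$ of $g_i$, in a fixed piece $P'$. It comes from the first checkpoint of run $b+1$, or from the final data if $b=m$. For every index $\mu$, the exact solution satisfies

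$$
(\bar x^\mu,\bar\xi^\mu)\in P,\qquad(\bar x^\mu,\bar\zeta^\mu)\in P',\qquad \bar\xi^\mu-\bar\zeta^\mu=\big(Q(\bar z^{b,\mu}-\bar z^{a,\mu})\big)_i .
$$

We now compare two different chains, $\nu$ and $\mu$. Applying (9) in $P$ and in $P'$ gives

$$
\langle x^\nu-\bar x^\mu,\bar\xi^\mu-\bar\zeta^\mu\rangle\ge0,\qquad \langle\bar x^\nu-\bar x^\mu,\bar\zeta^\mu-\bar\xi^\mu\rangle\ge0 .
$$

Add these inequalities, divide by $\ell^\mu$, and let $\mu\to\infty$ with $\nu$ fixed. Since $\delta^\mu=o(\ell^\mu)$, we obtain

$$
\big\langle x^\nu-\bar x^\nu,\ (Q(d_{a+1}+\dots+d_b))_i\big\rangle\ge0 .
$$

Summing over all blocks and all such intervals proves the claim.

*Step 3: if $\theta_r>0$, then $W_r^\nu<0$ along a subsequence.* Write $S=S_r$.

Suppose first that run $r$ is a loop. By Lemma B.1, $d_r=\theta_r\sum_{P\in\mathcal P}v_P$. Apply (2) to the recorded checkpoint in $P$ and to its barred version, whose residual is zero. This gives

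$$
\langle\tau_P^\nu,v_P\rangle=\big\langle(z^{r,\nu}-\bar z^{r,\nu})_{S^c},(Qv_P)_{S^c}\big\rangle .
$$

Hence $W_r^\nu=\theta_r\sum_{P\in\mathcal P}\langle\tau_P^\nu,v_P\rangle<0$.

Suppose next that run $r$ is a long step, so that $\|d_r\|=\theta_r>0$. Up to a constant, its subproblem is $\Psi^\nu=f+\langle b^\nu,\cdot\rangle$, where

$$
f=\tfrac12\langle\cdot,Q_{SS}\,\cdot\rangle+g_S,\qquad b^\nu=Q_{SS^c}\,z_{S^c}^{r,\nu},
$$

and $f$ is convex. Define $\bar b^\nu$ from $\bar z^{r,\nu}$ in the same way. Then $W_r^\nu=\langle b^\nu-\bar b^\nu,d_r\rangle$, and both $\bar z_S^{r-1,\nu}$ and $\bar z_S^{r,\nu}$ minimize $f+\langle\bar b^\nu,\cdot\rangle$. Lemma B.2 with $t=1-1/(2\kappa)$ gives

$$
\Psi^\nu(z_S^{r,\nu}-t\ell^\nu d_r)\le\Psi^\nu(z_S^{r,\nu})-t\ell^\nu W_r^\nu .
$$

If $W_r^\nu\ge0$, the point on the left belongs to the level set in (L3). Its distance from $z_S^{r-1,\nu}$ is $(1-t)\theta_r\ell^\nu+o(\ell^\nu)$. Then (L3) yields $\theta_r\le\theta_r/2+o(1)$, which is impossible for large $\nu$.

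Finally, $W_r^\nu=0$ when $\theta_r=0$, and at least one $\theta_r$ is positive. Applying Step 3 to each run in turn gives $\sum_rW_r^\nu<0$ along a subsequence. This contradicts Step 2. □
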